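# Half-True Metrics: An Evaluator Who Audits Only Raises Gains Nothing from the Agent's Best Report

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Jordan, Ligett and McAfee showed that an evaluated agent may volunteer a garbled metric that benefits both the agent and the evaluator. Their game assumes that the agent truthfully describes how the metric relates to cost. We ask: *how far can this assumption be relaxed?* Our evaluator knows the cost distribution and accepts any description that an audit does not refute. The agent chooses any finite garbling and breaks the evaluator's ties.

Suppose the audit verifies the acceptance rate at each offered price and at every higher price. Then, for every metric and every cost distribution, a report within $\eta$ of the agent's optimum gives the evaluator a gain of at most $\eta$. We characterize the contracts that pass this audit and find an optimal report for a class of binary metrics. Verifying all lower prices instead removes the value of lying. A fixed finite set of trial prices does not. For smooth finite-valued metrics of strength $\varepsilon\to0$, under a nondegeneracy condition, the agent gains an explicit multiple of $\varepsilon$, and the evaluator keeps a vanishing fraction of its gain from truthful revelation.

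## 1 Introduction

*"A half-truth is a whole lie." —Proverb*

A delivery platform that pays a flat fee may not know that deliveries to walk-up buildings are unusually costly. Its couriers do know, and they may want to say so. Wang et al. (2024) model this exchange as an agency game. They show that agents can prefer to reveal metrics that single out hard tasks and to conceal metrics that single out easy ones. They also show that the option to add noise can benefit both parties.

In that game, revealing a metric transfers two things. The first is a variable, which the principal can measure. The second is the joint distribution of that variable and the agent's cost. The principal never observes costs and has no prior about a variable it was unaware of, so it cannot check this distribution directly. It can check how often its offers are accepted. It can also experiment with prices, although testing a bonus may be much easier than testing a pay cut.

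We study which of these checks preserve the principal's benefit. Checking acceptance rates ensures that the principal never loses. Our main result is that *verifying the effect of every possible raise still leaves the principal with no gain.* The agent keeps the metric's frequencies, the overall cost distribution and the costs of all declined tasks correct. It misstates only which accepted tasks are the cheap ones.

When the metric equals the cost, truthful garbling already lets the agent take the whole gain (Bergemann et al., 2015). For noisy metrics this can fail, and the principal can keep a share even when the agent garbles optimally. We show that under the audit above, this share disappears for every metric.

**We make four contributions.**

1. We characterize the contracts that an agent can support when all raises are audited (Theorem 1).
2. We prove that under this audit the principal's gain is at most the agent's distance from optimality (Theorem 2). No distributional assumption is needed. The agent may use any finite garbling, and ties go its way.
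3. We find an optimal report for binary metrics satisfying shape conditions and one feasibility inequality. It uses no noise (Theorem 3).
4. We compute the agent's first-order gain from weak, smooth, nondegenerate metrics under any fixed finite set of trial prices, and show that the principal's share vanishes (Theorem 4). This result does not rely on favorable tie-breaking.

These results limit how far the Pareto improvement of Wang et al. extends. They do not contradict it, since its premise is a truthful description.

## 2 Related Work

*Metrics and price discrimination.* We take the contracting game, thresholding features and randomized response from Wang et al. (2024). The game is equivalent to third-degree price discrimination. Bergemann et al. (2015) show that a designer who knows buyers' values can give them all surplus above the uniform-price profit. Cummings et al. (2020) show that this can fail when the designer has a noisy signal. Farboodi et al. (2025) characterize when more information raises or lowers surplus under such residual uncertainty. In these papers the price setter has correct beliefs about each segment.

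*Persuasion through models.* A receiver who adopts a proposed model because it fits the data appears in Schwartzstein and Sunderam (2021). Ichihashi and Meng (2021) let the sender both design and interpret a signal. Burkovskaya and Starkov (2026) let the sender disclose variables along with a causal model. Our audits follow the idea of self-confirming beliefs (Fudenberg and Levine, 1993). Lin and Liu (2022) study a sender who can deviate from a disclosure policy while preserving message frequencies. Our agent follows its garbling and misdescribes what the messages mean.

*Misreported costs.* Tang and Zeng (2018) study bidders who feign value distributions. Deng and Li (2026) show that an agent who discloses actions with unverifiable costs can drive the principal's revenue to zero. Here the cost distribution is known, so overstating costs in one segment forces the agent to understate them in another.

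*Rationalizable prices.* Closest to Theorem 1 is Thereze and Vaidya (2026), who characterize the price and quantity data consistent with optimal discrimination when aggregate demand is unknown. They also bound segment demands by constant-profit curves. We must match a given aggregate curve and one whole side of every segment's curve, and our data are chosen by an interested party. Our construction adapts the earliest-deadline rule from preemptive scheduling (Horn, 1974).

## 3 Agency Game with Audited Descriptions

A principal values a completed task at $b>0$. The agent's cost $C\ge0$ has a commonly known CDF $F$, and the agent accepts a price $p$ exactly when $C\le p$. Let
$$\pi(p)=(b-p)F(p),\qquad p\in[0,b].$$
Without a metric, the principal offers a maximizer $p^*$ of $\pi$. The resulting utilities are $\Pi_{\rm con}=\pi(p^*)$ and $V_{\rm con}=\mathbb E(p^*-C)^+$. Maximizers exist because CDFs are upper semicontinuous.

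The agent knows of a metric $X$ with an arbitrary joint distribution with $C$. A *garbling* is a finite-valued variable $Y$ that is independent of $C$ given $X$. For each value $j$ of $Y$, write
$$A_j(c)=\mathbb P(Y=j,\ C\le c),\qquad \pi_j(p)=(b-p)A_j(p).$$

**Definition 1 (Report).** A report $\mathcal R$ consists of:

- a garbling $Y$;
- a *description* $(G_j)$, made up of nonnegative, nondecreasing, right-continuous functions on $[0,\infty)$ with $\sum_jG_j=F$ and $G_j(\infty)=\mathbb P(Y=j)$;
- prices $p_j\in\arg\max_{p\in[0,b]}(b-p)G_j(p)$.

The report is *truthful* if $G_j=A_j$ for all $j$.

Every description thus has the correct marginals for $C$ and $Y$. Including the prices in the report lets the agent select among the principal's optimal prices, as is usual in information design.

| Time | Event |
|---|---|
| 0 | Both parties know $F$. The agent knows the distribution of $(C,X)$. |
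| 1 | The agent submits a report, which must pass an audit. |
| 2 | The principal adopts the description and offers the prices $(p_j)$. |
| 3 | $C$, $X$ and $Y$ are realized, and the agent accepts or declines. |

Let $P=p_Y$ be the offered price and $a_j=A_j(p_j)$ the accepted mass in segment $j$. The true utilities and total welfare are
$$\Pi(\mathcal R)=\sum_j\pi_j(p_j),\qquad V(\mathcal R)=\mathbb E(P-C)^+,\qquad W(\mathcal R)=\Pi(\mathcal R)+V(\mathcal R).$$

### 3.1 Audits

An audit compares claimed and true acceptance rates. We give the principal exact measurements at no cost.

**Definition 2 (Audits).** A report passes an audit if $G_j(c)=A_j(c)$ for every $j$ and every $c$ in the following set.

| Audit | Prices checked in segment $j$ |
|---|---|
| Basic | $\{p_j\}$ |
| Upward | $[p_j,\infty)$ |
| Downward | $[0,p_j]$ |
| $T$-audit, for a finite $T\subset[0,b]$ fixed in advance | $\{p_j\}\cup T$ |

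Truthful reports pass every audit, and every audit includes the basic one.

**Lemma 1 (The principal never loses).** A report that passes the basic audit has $\Pi(\mathcal R)\ge\Pi_{\rm con}$. If also $X$ is independent of $C$ and $p^*$ is unique, then $P=p^*$ almost surely.

So the agent cannot move a uniquely optimal price with an invented metric. Nor can it gain by lying when every cut is checked.

**Proposition 1 (Auditing cuts removes the value of lying).** For every report that passes the downward audit, some truthful report has the same garbling and weakly higher prices.

## 4 Welfare Effects of Auditing Raises

Let $V_{\rm up}$ be the supremum of $V(\mathcal R)$ over reports that pass the upward audit.

### 4.1 Which Contracts Can Be Supported

Given a garbling and prices, let $K(c)=\mathbb P(C\le c,\ C\le P)$ record the costs of accepted tasks. For $0\le c<d\le b$, define
$$H(c,d)=K(d)-K(c)-\sum_{j:\,c<p_j\le d}a_j\,\frac{p_j-c}{b-c}.$$

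**Theorem 1 (Supportable contracts).** A garbling and prices $p_j\in[0,b]$ can be completed to a report that passes the upward audit if and only if

- **(R)** $\pi_j(p)\le\pi_j(p_j)$ for every $j$ and every $p\in[p_j,b]$, and
- **(H)** $H(c,d)\ge0$ for all $0\le c<d\le b$.

Condition (R) says that no raise is truly profitable. To read (H), consider a cut from $p_j$ to $c$. To deter it, the agent must claim that a mass of at least $a_j(p_j-c)/(b-c)$ would be lost. Those tasks must have costs in $(c,p_j]$, and no task can be claimed for two segments. Condition (H) says that every interval contains enough accepted tasks to cover all such claims.

### 4.2 The Principal's Gain

**Theorem 2 (The agent takes the whole gain).** Fix any $b>0$ and any joint distribution of $(C,X)$. Let $\mathcal R$ pass the upward audit, and let $\eta>0$. By randomly splitting the segments of $\mathcal R$ and raising prices, the agent can obtain a report $\mathcal R'$ that passes the upward audit and has $\Pi(\mathcal R')<\Pi_{\rm con}+\eta$. Consequently,
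$$0\ \le\ \Pi(\mathcal R)-\Pi_{\rm con}\ \le\ V_{\rm up}-V(\mathcal R).\tag{1}$$
Every optimal report leaves the principal exactly $\Pi_{\rm con}$. An optimal report exists when $C$ and $X$ take finitely many values.

The agent cannot simply raise all prices, because (H) may already bind. The proof shows that whenever the principal has a positive gain, there is a price level at which (H) has room and below which a definite amount of work is being paid. The agent moves part of that work to higher prices and repeats.

The upper bound in (1) can be rewritten as $V_{\rm up}\ge W(\mathcal R)-\Pi_{\rm con}$, and it applies to every truthful report. With Lemma 1, this shows that an optimal report yields at least as much welfare as any truthful garbling. The metric keeps its social value, and all of that value goes to the agent.

### 4.3 Agent's Revelation Incentives

**Corollary 1 (Any case for a raise leads to revelation).** Suppose some garbling has a value $j$ and a price $p>p^*$ with $\pi_j(p)>\pi_j(p^*)$. Then $V_{\rm up}>V_{\rm con}$.

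For example, let $X=\mathbb 1(C\le t)$ with $t<p^*<b$ and $F(t)>0$, and let $F$ be differentiable at $p^*$. The profit curve of the hard segment has slope $F(t)>0$ at $p^*$. The agent therefore reveals low thresholds, which the truthful agent of Wang et al. conceals under their assumptions.

For some binary metrics we can identify the best report. Let $\theta=\mathbb P(X=1)\in(0,1)$, let $F_x$ be the CDF of $C$ given $X=x$, and put $r_x(p)=(b-p)F_x(p)$.

**Assumption 1 (Regular binary metric).** Each $F_x$ is continuous. Each $r_x$ has a maximizer $p_x^*$ and is strictly decreasing on $[p_x^*,b]$, with $p_1^*<p_0^*<b$. The CDF $F_1$ is log-concave on $[p_1^*,b]$. Truthful revelation gives the principal more than $\Pi_{\rm con}$.

By continuity and $\pi(p_0^*)\le\Pi_{\rm con}$, there is then a unique $\hat p\in(p_1^*,p_0^*]$ with
$$(1-\theta)\,r_0(p_0^*)+\theta\, r_1(\hat p)=\Pi_{\rm con}.$$

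**Theorem 3 (An optimal report without noise).** Suppose Assumption 1 holds and
$$F(\hat p)-F(c)\ \ge\ \theta F_1(\hat p)\,\frac{\hat p-c}{b-c}\qquad\text{for all }c\in[0,\hat p).\tag{2}$$
Then $V_{\rm up}$ is attained by a report with $Y=X$, price $p_0^*$ when $X=0$, and price $\hat p$ when $X=1$.

The hard tasks receive their truthful price. The easy tasks are described as just costly enough to use up the principal's gain.

## 5 Audits with Finitely Many Trial Prices

Proposition 1 suggests testing some cuts. A principal might, for instance, keep a holdout group at the old price $p^*$. We show that no fixed finite set of trial prices guarantees the principal a positive fraction of its gain from truthful revelation.

Let $X$ take finitely many values, with probabilities $\theta_x>0$ and with $F_x$ and $r_x$ as above.

**Assumption 2 (Smoothness and nondegeneracy).** The price $p^*\in(0,b)$ uniquely maximizes $\pi$. Each $F_x$ is twice continuously differentiable near $p^*$, and $\kappa=-\pi''(p^*)>0$. The numbers $z_x=r_x'(p^*)/\kappa$ are not all zero.

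Suppose the agent holds only a weak version $X_\varepsilon$ of this metric. It equals $X$ with probability $\varepsilon$ and is otherwise an independent draw from $(\theta_x)$. Truthful revelation would move the price in segment $x$ by about $\varepsilon z_x$, and $\sum_x\theta_xz_x=0$. Let $V_T(\varepsilon)$ be the supremum of the agent's utility over reports based on $X_\varepsilon$ that pass the $T$-audit.

**Theorem 4 (Fixed trial prices do not protect the gain).** Under Assumption 2, fix a finite $T\subset[0,b]$ and let
$$N=\begin{cases}\big(\sum_x\theta_xz_x^2\big)^{1/2}&\text{if }p^*\notin T,\\[2pt] \sum_x\theta_x|z_x|&\text{if }p^*\in T.\end{cases}$$
As $\varepsilon\to0$:

1. $V_T(\varepsilon)=V_{\rm con}+\varepsilon F(p^*)N+o(\varepsilon)$. This expansion is achieved by reports with $Y=X_\varepsilon$ in which every price is uniquely optimal under the description.
2. Any family of reports that pass the audit and give the agent $V_T(\varepsilon)-o(\varepsilon)$ gives the principal $\Pi_{\rm con}+o(\varepsilon^2)$.
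3. Truthful revelation of $X_\varepsilon$ gives the principal $\Pi_{\rm con}+\frac{\kappa}{2}\varepsilon^2\sum_x\theta_xz_x^2+o(\varepsilon^2)$.

Near an optimal price, a raise of order $\varepsilon$ costs the principal only order $\varepsilon^2$. The agent can therefore turn the principal's second-order gain into a first-order gain of its own. Without a holdout at $p^*$, the average price rises by one standard deviation of the truthful prices. With the holdout, it rises by their mean absolute deviation.

## 6 Examples

In both examples, $C$ is uniform on $[0,1]$ and $b=1$. Thus $p^*=1/2$, $\Pi_{\rm con}=1/4$ and $V_{\rm con}=1/8$. Calculations are in Appendix D.

*A metric that flags easy tasks.* Let $X=\mathbb 1(C\le t)$ with $0<t<2/5$. Truthful revelation gives the agent $(1-2t+5t^2)/8$, which is less than $V_{\rm con}$. Theorem 3 gives $V_{\rm up}=(1+2t-t^2)/8$. For $t=1/4$:

| Report | Easy price | Hard price | Agent | Principal |
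|---|---|---|---|---|
| Concealment | $1/2$ | $1/2$ | $16/128$ | $32/128$ |
| Truthful revelation | $1/4$ | $5/8$ | $13/128$ | $42/128$ |
| Optimal under the upward audit | $9/16$ | $5/8$ | $23/128$ | $32/128$ |

One supporting description takes $G_1(c)=7c/16$ on $[0,\frac12]$, $G_1(c)=\frac{7}{64(1-c)}$ on $[\frac12,\frac9{16}]$, and $G_1=\frac14$ thereafter, with $G_0=F-G_1$.

*A Pareto improvement that disappears.* Let the metric have two equally likely values, with conditional densities $1\pm\varepsilon(2c-1)$ and $\varepsilon$ small. The likelihood ratio is monotone and both profit curves are strictly concave. A truthful agent's optimal garbling is full revelation. To leading order, the agent gains $\varepsilon^2/128$ and the principal gains $\varepsilon^2/64$, so the principal receives two thirds of the new surplus.

Under any fixed $T$-audit, the agent can instead gain $\varepsilon/16+o(\varepsilon)$, leaving the principal a gain of $o(\varepsilon^2)$. Under the upward audit, Theorem 3 applies and the principal gains exactly zero.

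## 7 Conclusions and Future Work

The principal's benefit from a volunteered metric depends on which of the agent's claims it verifies. Checking the offered prices prevents losses. Checking every raise as well secures no gain against an optimal report, while checking every cut makes lying useless.

Our principal adopts any unrefuted description and measures acceptance rates exactly. The lower bounds do not cover cuts chosen randomly or after seeing the report, or a principal who commits to reject metrics that promise too little. The best guarantee from a limited budget of such experiments remains open here.

## Appendix A: Proofs from Section 3

**Proof of Lemma 1.** By the audit and the optimality of each $p_j$ under the description,
$$\Pi(\mathcal R)=\sum_j(b-p_j)G_j(p_j)\ge\sum_j(b-p^*)G_j(p^*)=\Pi_{\rm con}.$$
If $X$ is independent of $C$, then $\Pi(\mathcal R)=\mathbb E\,\pi(P)$. Hence $P$ maximizes $\pi$ almost surely. ∎

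**Proof of Proposition 1.** For $p\le p_j$ we have $\pi_j(p)=(b-p)G_j(p)\le\pi_j(p_j)$. So $\pi_j$ has a maximizer in $[p_j,b]$. Use these maximizers with the truthful description. ∎

## Appendix B: Proofs from Section 4

We use two identities. First, $K=\sum_j\min(A_j,a_j)$. Second, for fixed $c<d$ we have $H(c,d)=\sum_jh_j(p_j)$, where
$$h_j(p)=\begin{cases}0&p\le c,\\[2pt] \dfrac{\pi_j(p)-\pi_j(c)}{b-c}&c<p\le d,\\[6pt] A_j(d)-A_j(c)&p>d.\end{cases}\tag{3}$$
The middle expression equals $A_j(p)-A_j(c)-A_j(p)\frac{p-c}{b-c}$. In particular, $h_j(p)\le A_j(d)-A_j(c)$ for every $p$.

### B.1 Proof of Theorem 1

*Necessity.* Condition (R) holds because $G_j=A_j$ on $[p_j,b]$. Both functions are at most $a_j$ below $p_j$, so $(G_j-a_j)^+=(A_j-a_j)^+$ everywhere. Since $\sum_jG_j=\sum_jA_j$, it follows that $K=\sum_j\min(G_j,a_j)$. Each summand is nondecreasing, so
$$K(d)-K(c)\ge\sum_{c<p_j\le d}\big(a_j-G_j(c)\big).$$
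Optimality of $p_j$ gives $G_j(c)\le a_j(b-p_j)/(b-c)$, and (H) follows.

*Sufficiency.* Order the segments so that $p_1\le\dots\le p_n$. Define
$$U_j(c)=\begin{cases}a_j\dfrac{b-p_j}{b-c}&c<p_j,\\[4pt] a_j&c\ge p_j.\end{cases}$$
We divide $K$ among the segments subject to these caps, giving priority to lower prices. For $k=0,\dots,n$, let
$$I_k(c)=\sup_{0\le u\le c}\Big(K(u)-\sum_{j\le k}U_j(u)\Big)^+,$$
and put $E_k=I_{k-1}-I_k$ for $k\ge1$. These functions are right-continuous, and $I_0=K$. Since $U_k$ is nonnegative and nondecreasing, $0\le E_k\le U_k$.

Next, $E_k$ is nondecreasing. Indeed, for $c<d$, splitting the supremum at $c$ gives
$$I_k(d)\le\max\{I_k(c),\ I_{k-1}(d)-U_k(c)\}\le I_{k-1}(d)-E_k(c).$$

We now show that $E_k(p_k)=a_k$. For $u\le p_k$, condition (H) gives
$$\sum_{j\le k}\big(a_j-U_j(u)\big)\le K(p_k)-K(u).$$
Also $K(p_k)\ge\sum_{j\le k}a_j$. Together these imply
$$I_k(p_k)\le K(p_k)-\sum_{j\le k}a_j.$$
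Thus $\sum_{j\le k}E_j(p_k)\ge\sum_{j\le k}a_j$. As each $E_j\le a_j$, we get $E_k=a_k$ on $[p_k,\infty)$. Taking $k=n$ also gives $I_n(p_n)=0$. Beyond $p_n$ we have $K=\sum_jU_j$, so $I_n\equiv0$ and $\sum_jE_j=K$.

Set $G_j=E_j+(A_j-a_j)^+$. These functions are nonnegative, nondecreasing and right-continuous, and they sum to $F$. On $[p_j,\infty)$ we have $G_j=A_j$, so the total masses are correct and the audit is passed. No higher price is better, by (R). Below $p_j$ we have $G_j\le U_j$, so no lower price is better. ∎

### B.2 Proof of Theorem 2

We may assume $\eta\le b$. Choose $\beta\in[0,b)$ with $\mathbb P(\beta<C<b)\le\eta/(4b)$, and set
$$\mu=\frac{\eta}{4b^2},\qquad \lambda=\mu(b-\beta)\in(0,1).$$
These constants do not depend on the report. Suppose $\mathcal R$ passes the audit and $\Pi(\mathcal R)\ge\Pi_{\rm con}+\eta$. We construct a passing report that raises $V$ by at least $\lambda\eta/2$.

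*Step 1: a price level with room.* For $c<b$, let
$$S(c)=H(c,b)=K(b)-K(c)-\sum_ja_j\frac{(p_j-c)^+}{b-c}.$$
This function is lower semicontinuous, so $S(c)+\mu c$ has a minimizer $s$ on $[0,\beta]$.

By (3), a segment with $\beta<p_j<b$ contributes at most $A_j(p_j)-A_j(\beta)$ to $S(\beta)$. Every other segment contributes at most zero. Hence $S(\beta)\le\eta/(4b)$, and
$$S(s)\le S(\beta)+\mu b\le\frac{\eta}{2b}.\tag{4}$$

Let $c<s\le d$, and interpret $H(s,s)$ as zero. The difference
$$H(u,d)-S(u)=K(d)-K(b)+\sum_{p_j>d}a_j\frac{p_j-u}{b-u}$$
is nonincreasing in $u\in[0,s]$. By (H) and the choice of $s$,
$$H(c,d)\ge H(s,d)+S(c)-S(s)\ge\mu(s-c).\tag{5}$$

*Step 2: enough work is paid below $s$.* By (3), (4), and the bound $\pi_j(s)\ge a_j(b-s)$ for $p_j<s$,
$$\eta\le\Pi(\mathcal R)-\pi(s)=(b-s)S(s)+\sum_{p_j<s}\big(\pi_j(p_j)-\pi_j(s)\big)\le\frac\eta2+\sum_{p_j<s}a_j(s-p_j).\tag{6}$$

*Step 3: the new contract.* For each $j$ with $p_j<s$, let $q_j$ maximize $\pi_j$ on $[s,b]$. Using an independent coin, move a fraction $\lambda$ of segment $j$ to a new segment with price $q_j$. The result is again a garbling, and (R) holds in every segment. By (6), the agent gains at least $\lambda\eta/2$.

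It remains to check (H). Fix $c<d$. The change in $H(c,d)$ is $\lambda\sum_{p_j<s}\Delta_j$, where $\Delta_j=h_j(q_j)-h_j(p_j)$. If $q_j\le c$, then $\Delta_j=0$. If $q_j>d$, then $\Delta_j\ge0$ by the bound after (3). If $c<q_j\le d$, then
$$\Delta_j=\frac{\pi_j(q_j)-\pi_j(e_j)}{b-c},\qquad e_j=\max(c,p_j).$$
For $c\ge s$ this is nonnegative by the choice of $q_j$.

So a negative $\Delta_j$ requires $c<s\le q_j\le d$. In that case $c\le e_j<s$, and
$$\pi_j(q_j)\ge\pi_j(s)\ge\pi_j(e_j)-\mathbb P(Y=j)(s-c).$$
Summing over $j$, the value $H(c,d)$ falls by at most
$$\lambda\,\frac{s-c}{b-c}\le\mu(s-c).$$
By (5) it remains nonnegative. Theorem 1 now supplies a description that passes the audit.

*Step 4: iteration.* Since $0\le V\le b$, this construction can be repeated only finitely many times. It ends at a report $\mathcal R'$ with prices $P'\ge P$ and $\Pi(\mathcal R')<\Pi_{\rm con}+\eta$.

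Welfare equals $\mathbb E[(b-C)\mathbb 1(C\le P)]$, which cannot fall when prices rise within $[0,b]$. Therefore
$$V_{\rm up}\ge V(\mathcal R')\ge W(\mathcal R)-\Pi_{\rm con}-\eta.$$
Letting $\eta\to0$ and using Lemma 1 proves (1).

*Existence.* Let $C$ and $X$ take finitely many values. If $\pi_j(p_j)>0$, optimality under $G_j$ puts $p_j$ in the support of $C$. If $\pi_j(p_j)=0$ and $p_j<b$, then $G_j=A_j=0$ on $[0,b)$, and we can reset $p_j$ to $0$ without changing utilities. Segments with equal prices can be merged by adding their descriptions.

It thus suffices to consider randomized maps from $X$ to a fixed finite set of prices. Conditions (R) and (H) are weak linear inequalities in such a map, and $V$ is linear in it. The feasible set is nonempty and compact, so the maximum is attained. ∎

### B.3 Proof of Corollary 1

In each segment of the given garbling, let $p_j$ maximize $\pi_j$ on $[p^*,b]$. Then (R) holds. If $c\ge p^*$ or $d<p^*$, every $h_j(p_j)$ is nonnegative. If $c<p^*\le d$, then $h_j(p_j)\ge h_j(p^*)$, so
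$$H(c,d)\ge\frac{\pi(p^*)-\pi(c)}{b-c}\ge0.$$
Theorem 1 gives a passing report $\mathcal R$. Its prices are at least $p^*$, so $V(\mathcal R)\ge V_{\rm con}$. The hypothesis gives $\Pi(\mathcal R)>\Pi_{\rm con}$. Now apply (1). ∎

### B.4 Proof of Theorem 3

*Feasibility.* Condition (R) follows from Assumption 1. Since $p_0^*$ maximizes $r_0$, we always have $h_0(p_0^*)\ge0$. There are three cases for (H).

- If $\hat p\notin(c,d]$, then $h_1(\hat p)\ge0$ as well.
- If $c<\hat p\le p_0^*\le d$, then $H(c,d)=(\Pi_{\rm con}-\pi(c))/(b-c)\ge0$.
- If $c<\hat p\le d<p_0^*$, then $K(d)-K(c)\ge F(\hat p)-F(c)$, and (2) gives $H(c,d)\ge0$.

*Optimality.* Take any passing report. Each $\pi_j$ is a nonnegative combination of $r_0$ and $r_1$, both strictly decreasing on $[p_0^*,b]$. A segment of positive probability priced above $p_0^*$ would make $H(p_0^*,b)$ negative. So $P\le p_0^*$ almost surely.

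On the event $X=0$, neither party can then do better than in the proposed report. Lemma 1 therefore forces
$$\mathbb E[r_1(P)\mid X=1]\ge r_1(\hat p).\tag{7}$$

We finish with the usual multiplier argument from Ramsey pricing. Let $v_1(p)=\int_0^pF_1$ be the agent's utility given $X=1$. On $(p_1^*,b)$, using right derivatives, put
$$\ell(p)=1-(b-p)\frac{F_1'(p)}{F_1(p)}.$$
Log-concavity makes $\ell$ nondecreasing. Since $r_1'=-F_1\ell$ and $r_1$ is strictly decreasing on $[p_1^*,\hat p]$, we have $\ell(\hat p)>0$.

Set $\nu=1/\ell(\hat p)$. The derivative of $v_1+\nu r_1$ is $F_1(1-\nu\ell)$, so $\hat p$ maximizes this function on $[p_1^*,b]$. Prices below $p_1^*$ give no more than $p_1^*$ does. Taking expectations and using (7) yields $\mathbb E[v_1(P)\mid X=1]\le v_1(\hat p)$. ∎

## Appendix C: Proof of Theorem 4

Given $X_\varepsilon=x$, the cost CDF is $F+\varepsilon(F_x-F)$ and the profit curve is $r_x^\varepsilon=\pi+\varepsilon(r_x-\pi)$. For $p^*+\varepsilon\zeta\in[0,b]$, define
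$$\gamma_x(\zeta)=\varepsilon^{-2}\big(r_x^\varepsilon(p^*+\varepsilon\zeta)-r_x^\varepsilon(p^*)\big).$$

Assumption 2 and upper semicontinuity give a constant $\kappa_0>0$ with $\pi(p^*)-\pi(p)\ge\kappa_0(p-p^*)^2$ on $[0,b]$. Each $r_x-\pi$ is bounded, and is smooth near $p^*$. Hence, for a constant $M$ independent of $\varepsilon$,
$$\gamma_x(\zeta)\le M|\zeta|-\kappa_0\zeta^2.\tag{8}$$
Taylor's theorem gives, uniformly for bounded $\zeta$,
$$\gamma_x(\zeta)=\kappa\big(z_x\zeta-\zeta^2/2\big)+o(1).\tag{9}$$
By (8), the maximizers of $\gamma_x$ are bounded. Maximizing (9) then proves part 3.

### C.1 Upper Bounds

For a passing report, put $Z=(P-p^*)/\varepsilon$, $z=z_{X_\varepsilon}$, and
$$g=\varepsilon^{-2}\big(\Pi(\mathcal R)-\Pi_{\rm con}\big)=\mathbb E\,\gamma_{X_\varepsilon}(Z).$$
Lemma 1 gives $g\ge0$, so (8) and Cauchy–Schwarz imply $\mathbb EZ^2\le(M/\kappa_0)^2$.

The agent's conditional utility at a price is the integral of the conditional CDF up to that price. At a cost $c$, that CDF equals $F(p^*)+O(|c-p^*|+\varepsilon)$. Thus, uniformly over passing reports,
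$$V(\mathcal R)=V_{\rm con}+\varepsilon F(p^*)\,\mathbb EZ+O(\varepsilon^2).\tag{10}$$
We show that $\limsup\mathbb EZ\le N$, and that $\mathbb EZ\to N$ forces $g\to0$.

*Case $p^*\notin T$.* For fixed $L\ge M/\kappa_0$, let $Z_L=Z\,\mathbb 1(|Z|\le L)$. By (8), (9) and $\mathbb Ez=0$,
$$g\le\frac\kappa2\Big(N^2-\mathbb E(Z_L-z)^2\Big)+o(1)\le\frac\kappa2\Big(N^2-(\mathbb EZ_L)^2\Big)+o(1).$$
Also $|\mathbb EZ-\mathbb EZ_L|\le\mathbb EZ^2/L$. Letting $\varepsilon\to0$ and then $L\to\infty$ gives
$$\limsup\Big(g+\frac\kappa2(\mathbb EZ)^2\Big)\le\frac\kappa2N^2.$$
Both claims follow because $g\ge0$.

*Case $p^*\in T$.* The description is correct at both $p_j$ and $p^*$, so $\pi_j(p_j)\ge\pi_j(p^*)$ in every segment. By (8), $|Z|\le M/\kappa_0$. Write $\bar z=\mathbb E[z\mid Y]$. Then (9) gives $Z(2\bar z-Z)\ge-o(1)$ uniformly, and so $Z\le2\bar z^++o(1)$ uniformly. By Jensen's inequality,
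$$\mathbb EZ\le2\,\mathbb E\bar z^++o(1)\le2\,\mathbb Ez^++o(1)=N+o(1).$$

If $\mathbb EZ\to N$, these bounds give $\mathbb E|2\bar z^+-Z|\to0$. The function $\zeta\mapsto\zeta(2\bar z-\zeta)$ vanishes at $2\bar z^+$ and is Lipschitz on bounded sets. So $g\to0$ by (9).

### C.2 Construction

Fix $s\in(0,1)$. Take $Y=X_\varepsilon$ and $p_x=p^*+\varepsilon\zeta_x$, where
$$\zeta_x=\begin{cases}z_x+sN&\text{if }p^*\notin T,\\ z_x+s|z_x|&\text{if }p^*\in T.\end{cases}$$
In both cases $\mathbb EZ=sN$. By (9), the principal's scaled gain $g$ tends to $\frac\kappa2(1-s^2)\sum_x\theta_xz_x^2>0$. Define
$$d_x(p)=r_x^\varepsilon(p_x)-r_x^\varepsilon(p),\qquad \bar d=\sum_x\theta_xd_x.$$
For small $\varepsilon$, we have $\bar d\ge\varepsilon^2g>0$ on $[0,b]$.

By (8) and (9), there is a fixed $L>\max_x|\zeta_x|$ such that every $d_x$ is positive outside $J=(p^*-L\varepsilon,\ p^*+L\varepsilon)$. For small $\varepsilon$, $J\cap T\subseteq\{p^*\}$. If $p^*\in T$, then (9) gives $d_x(p^*)>0$ when $z_x\ne0$, while $p_x=p^*$ when $z_x=0$. So on the closed set $D=T\cup([0,b]\setminus J)$, each $d_x$ is positive except possibly at $p_x$, where it is zero.

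Define
$$u_x(p)=|d_x(p)|+|p-p_x|\operatorname{dist}(p,D),\qquad \bar u=\sum_x\theta_xu_x,\qquad B_x=r_x^\varepsilon(p_x)-u_x\,\frac{\bar d}{\bar u}.$$
Here $\bar u\ge\bar d>0$, and $u_x$ vanishes only at $p_x$. The functions $B_x$ are the claimed profit curves. They have three properties:

- $\sum_x\theta_xB_x=\pi$.
- $B_x$ is uniquely maximized at $p_x$, where it equals $r_x^\varepsilon(p_x)$.
- $B_x=r_x^\varepsilon$ on $D$, since there $u_x=d_x$ for every $x$.

Let $G_x(p)=\theta_xB_x(p)/(b-p)$ on $J$, and let $G_x=A_x$ elsewhere. The two formulas agree at the endpoints of $J$. Only monotonicity on $J$ remains to be checked.

On the closure of $J$, each $d_x$ and $u_x$ has Lipschitz constant $O(\varepsilon)$, because $\pi'(p^*)=0$ and $J$ has length $O(\varepsilon)$. Almost everywhere on $J$,
$$-B_x'=u_x'\,\frac{\bar d}{\bar u}+\frac{u_x}{\bar u}\Big(\bar d'-\frac{\bar d}{\bar u}\,\bar u'\Big)=O(\varepsilon),$$
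since $\bar d/\bar u\le1$ and $u_x/\bar u\le1/\theta_x$. Also $B_x\to\Pi_{\rm con}>0$ uniformly on $J$. Hence $(b-p)B_x'+B_x>0$ for small $\varepsilon$, and $G_x$ is increasing on $J$.

This report passes the $T$-audit and has $\mathbb EZ=sN$. Let $s\uparrow1$ sufficiently slowly as $\varepsilon\to0$. With (10) and Appendix C.1, this proves parts 1 and 2. ∎

## Appendix D: Calculations for Section 6

*First example.* Here $\theta=t$, $p_1^*=t$ and $p_0^*=(1+t)/2$, and $F_1(c)=\min(c/t,1)$ is log-concave. Truthful revelation gives the agent $t^2/2+(1-t)^2/8$. It gives the principal $t(1-t)+(1-t)^2/4>1/4$, so Assumption 1 holds.

Solving $t(1-\hat p)+(1-t)^2/4=1/4$ gives $\hat p=1/2+t/4$. Condition (2) reduces to $t\le1-\hat p$, that is, $t\le2/5$. All tasks with $C\le p_0^*$ are completed, so
$$V_{\rm up}=\int_0^{(1+t)/2}(1-c)\,dc-\frac14=\frac{1+2t-t^2}{8}.$$

*Second example.* Every posterior CDF has the form $c-\tau c(1-c)$ with $|\tau|\le\varepsilon$, and $\tau$ has mean zero under every garbling. Writing the optimal price as $\frac12+u$, the first-order condition is
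$$2u=\tau\big(\tfrac14+u-3u^2\big).$$
Its solution is analytic near $\tau=0$, with $u=\tau/8+\tau^2/16+O(\tau^3)$. The agent's utility at the price $p=\frac12+u$ is
$$\frac{p^2}{2}-\tau\Big(\frac{p^2}{2}-\frac{p^3}{3}\Big)=\frac18-\frac{\tau}{48}+\frac{\tau^2}{128}+O(\tau^3).$$
This is strictly convex near zero. So only full revelation is optimal among truthful garblings, and it gains the agent $\varepsilon^2/128+O(\varepsilon^3)$.

The metric is $X_\varepsilon$ for a base metric with densities $2c$ and $2(1-c)$. Thus $\kappa=2$, $z_x=\pm1/8$, and $N=1/8$ for every $T$. Theorem 4 gives the stated values $\varepsilon/16$ and $\varepsilon^2/64$.

Finally, Assumption 1 holds for small $\varepsilon$, since $F_1$ is concave and the strictly concave profit curves have distinct maximizers. Condition (2) reduces to $F_1(\hat p)/2\le1-\hat p$. It holds for small $\varepsilon$ because $\hat p\to1/2$ and $F_1(\hat p)\to1/2$.
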